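\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\renewcommand{\Pr}{\mathop{\bf Pr}\nolimits}
\newcommand{\E}{\mathop{\bf E}\nolimits}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPQP}{\mathrm{BPTIME}(2^{\mathrm{polylog}})}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\proc}[1]{\begin{center}\fbox{\parbox{0.94\textwidth}{#1}}\end{center}}

\title{\bf Agnostic Learning of Decision Lists by Constant-Degree Polynomial
Thresholds is Hard at Noise Rate $n^{-1+o(1)}$,\\
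Unless NP Has Randomized Quasi-Polynomial Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman, Guruswami, Raghavendra and Wu showed that any constant rate of
adversarial noise makes it NP-hard to weakly learn monomials, and hence decision
lists, by halfspaces. We determine the exponent to which the noise rate can be
lowered for decision lists, and we do so against a much larger class of
hypotheses. Assume that NP has no randomized quasi-polynomial time algorithms,
and fix any degree $d$. Given examples from $\bits^n$ on which some decision list
has error $n^{-1+o(1)}$, no efficient algorithm finds a degree-$d$
\emph{polynomial threshold function} with constant advantage over random guessing.
The same holds for arbitrary Boolean functions of $2^{(\log n)^{c}}$ such
thresholds and for advantage $2^{-(\log n)^{c}}$, where $c=8^{-d}$. The exponent
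$-1$ is optimal, since noise rate $O(\log n/n)$ can be handled by resampling until
a sample is clean.

The proof goes through a ranking problem. We obtain a nearly linear gap for that
problem from Label Cover, hash trees and dispersers. We then show that composing
with the ranking problem raises by one the degree of the polynomials that are
fooled. The compositions can be nested $d$ times while the dimension stays nearly
linear in the inverse of the noise rate.
\end{abstract}

\section{Introduction}

A \emph{decision list} over $\bits^n$ examines a sequence of literals and outputs
the bit attached to the first true one, or a default bit if none is true. Every
monomial is a decision list, and every decision list is a halfspace. Rivest's
greedy algorithm learns decision lists from noiseless examples~\cite{Riv87}. In
the \emph{agnostic} model~\cite{Hau92,KSS94} the examples come from an arbitrary
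distribution on $\bits^n\times\bits$. We call the error of the best decision list
on that distribution the \emph{noise rate}.

There is a naive way to cope with noise: draw $O(n)$ examples, hope that none is
mislabeled, and try again otherwise. It runs in polynomial time up to noise rate
$O(\log n/n)$ (see~\cite{KL93} and Proposition~\ref{prop:upper}). On the other
side, Feldman, Guruswami, Raghavendra and Wu~\cite{FGRW12} proved that at any
constant noise rate it is NP-hard to find a halfspace with constant advantage,
even if the target is a monomial. They derived the hardness of weakly learning
decision lists as a corollary.

Their theorem leaves two ways out for a learner. The noise might be polynomially
small, say $n^{-0.99}$. Or the learner might use a stronger hypothesis, such as a
\emph{polynomial threshold function} (PTF), which is what kernel methods with a
polynomial kernel produce. We show that, for decision lists and constant degree,
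the problem stays hard when both are allowed together.

\begin{theorem}\label{thm:main}
Fix an integer $d\ge1$, let $c=8^{-d}$, and assume $\NP\not\subseteq\BPQP$. No
randomized algorithm running in time $2^{\mathrm{polylog}(n)}$ solves the following
problem with probability $2/3$. It is given random examples from a distribution on
$\bits^n\times\bits$ on which some decision list has error at most
\[
   \frac{2^{(\log n)^{1-c}}}{n}=n^{-1+o(1)} .
\]
It must output a Boolean function of at most $2^{(\log n)^c}$ PTFs of degree $d$
that agrees with the label with probability at least $\frac12+2^{-(\log n)^c}$.
\end{theorem}

The hypothesis is written as a list of polynomials together with a circuit that
combines their signs. It may be, for example, a $d$-CNF, a $d$-DNF, a decision list
of any length over conjunctions of $d$ literals, or a network with at most
$2^{(\log n)^c}$ threshold gates in its first layer. Under the stated assumption,
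none of these improves the noise tolerance of the naive algorithm by a factor
$n^{\delta}$, for any $\delta>0$.

The theorem applies also when the target is a halfspace. The exponent is again
optimal, by the same naive algorithm with linear programming in place of the greedy
step. It does not extend to monomials, which can be learned properly at noise rate
$\tilde\Omega(n^{-1/2})$~\cite{Pel07,ABS10,CMV23}. Of the three classes considered
in~\cite{FGRW12}, decision lists are therefore the smallest for which such a
theorem can hold.

Our complexity assumption is stronger than $\mathrm P\ne\NP$. We do not know
whether the problem in Theorem~\ref{thm:main} is NP-hard, or how far the factor
$2^{(\log n)^{1-c}}$ can be reduced.

\subsection*{Previous work}

Bshouty and Burroughs~\cite{BB06} proved that maximizing agreement with a decision
list is hard to approximate within a constant factor. Hardness of weak proper
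learning was shown for monomials in~\cite{FGKP09} and for halfspaces
in~\cite{GR09,FGKP09}, and~\cite{FGRW12} unified these results. Khot and
Saket~\cite{KS08} ruled out CNFs of constant width as hypotheses for noisy
monomials. Ghoshal and Saket~\cite{GS21} ruled out functions of constantly many
halfspaces, and asked about functions of PTFs. Theorem~\ref{thm:main} handles that
hypothesis class with decision lists as targets.

For PTF hypotheses and halfspace targets, Diakonikolas, O'Donnell, Servedio and
Wu~\cite{DOSW11} proved NP-hardness for degree two. Bhattacharyya, Ghoshal and
Saket~\cite{BGS18} proved it for every constant degree. Both results use examples
in $\mathbb R^n$ and constant noise. In all the lower bounds mentioned so far, the
noise rate is at least $n^{-o(1)}$. Lower bounds for halfspaces that allow
arbitrary hypotheses are known under average-case or lattice
assumptions~\cite{Dan16,Tie23}. We know of none that reaches a noise rate near
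$1/n$.

On the algorithmic side, Peleg's algorithm~\cite{Pel07} approximates the optimal
error of a monomial within $\tilde O(\sqrt n)$. Awasthi, Blum and
Sheffet~\cite{ABS10} obtained $n^{1/3+\delta}$ with an improper hypothesis.
Chlamt\'a\v c, Makarychev and Vakilian~\cite{CMV23} reached the exponent $1/3$ for
the underlying Red-Blue Set Cover problem.

Several of our ingredients have earlier sources. Ghoshal and Saket~\cite{GS21}
replace a coordinate by many copies, placing signal in one copy and noise in all of
them. We apply this device recursively. The use of average sensitivity to prove
anti-concentration goes back to an argument of Kane (see~\cite{MNV16}). Our ranking
problem is a relative of Minimum Monotone Satisfying Assignment. In work on that
problem and its variants, Dinur and Safra~\cite{DS04} charge for each pair of a
position and a value, Umans~\cite{Uma99} creates gaps with dispersers, and layered
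random instances appear in~\cite{CNW16,CMV23}. Hash trees are due to
Merkle~\cite{Mer87}. They were combined with PCPs by Kilian~\cite{Kil92}, and
hashing that binds a prover to a short list is studied in~\cite{BKP18}. Our hash
functions are lossless condensers~\cite{TUZ07}, and the way we invert them on a
list is close to~\cite{BZ23}. No cryptographic assumption is used.

\paragraph{Organization of the paper:}
Section~\ref{sec:overview} outlines the proof, and Section~\ref{sec:tools} collects
the probabilistic tools. Section~\ref{sec:test} gives the composition that raises
the degree. Section~\ref{sec:reduction} gives the reduction from Label Cover and
proves Theorem~\ref{thm:main}.

\paragraph{Notation:}
Logarithms are to base $2$. Let $\pos(z)$ be $1$ for $z\ge0$ and $0$ for $z<0$. A
degree-$d$ PTF is a function $\pos(p(x))$, where $p$ is a real polynomial of degree
at most $d$.

\section{Proof Overview}\label{sec:overview}

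The reduction passes through the following combinatorial problem.

\begin{definition}
A \emph{race} on a finite set $R$ of \emph{rules} is a distribution over pairs
$(S,Z)$ of subsets of $R$. We call $S$ the \emph{signal} and $Z$ the \emph{noise}.
A \emph{ranking} is a sequence of distinct rules, not necessarily all of them. It
\emph{wins} $(S,Z)$ if it contains an element of $S\cup Z$ and its first such
element lies in $S\setminus Z$. That element is the \emph{winner}. The \emph{value}
of the race is the largest winning probability of a ranking.
\end{definition}

\begin{observation}\label{obs:restrict}
Suppose that a ranking wins $(S,Z)$ with winner $r$. Then every subsequence
containing $r$ wins every pair $(S',Z')$ with $r\in S'\subseteq S$ and
$Z'\subseteq Z$.
\end{observation}

\subsection{From races to polynomial thresholds}

To turn a race into a learning problem, give each rule its own coordinates. Write
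the label at the signal rules, random bits at the noise rules, and zeros elsewhere.
A winning ranking is then a correct decision list. Conversely, a halfspace ranks
the rules by the size of their weights. When that ranking does not win, the noise
drowns the label.

Polynomials can escape this argument, because one factor of a product can locate the
signal while another reads it. Our remedy is to write each bit in an encoded form
that polynomials of degree $d-1$ cannot read. A term of degree $d$ must then spend
its whole degree inside one block in order to read it, and has nothing left with
which to locate the signal. Such terms once again define a ranking. Thus each
composition with a race gains one degree.

\subsection{Keeping the dimension nearly linear}

Our races have about $1/\eps$ rules when the intended ranking fails with
probability $\eps$. Composing $d$ of them directly would give dimension
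$\eps^{-d}$, and so noise rate only $n^{-1/d}$.

We avoid this loss by using layered races. Up to lower-order factors, layer $j$ has
$F^j$ rules, where $F$ is a parameter, and it contains the intended winner with
probability $F^{-j}$. An encoding placed in layer $j$ can therefore afford error
$\eps F^j$. By induction it needs only about $1/(\eps F^j)$ coordinates. Every
layer then takes about $1/\eps$ coordinates in total, for every fixed $d$.

\subsection{Building the race}

Each layer consists of copies of a gadget whose rules need \emph{inputs}. Using an
input exposes a rule to noise from the next layer. If the formula we start from is
satisfiable, the gadget can be won with $F^{o(1)}$ inputs. If it is not, then even
$F^2$ inputs do not suffice.

Label Cover does not give this directly. With one input for each pair of a vertex
and a label, a dishonest solution that large could afford separate labels for every
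edge. We instead charge for the nodes of a hash tree over the satisfying
assignment, and derive the labels from those nodes level by level.

\section{Preliminaries}\label{sec:tools}

\subsection{Anti-concentration}

The \emph{average sensitivity} of $f:\bits^m\to\bits$ is
$\sum_{j}\Pr_\xi[f(\xi)\ne f(\xi\oplus e_j)]$, where $\xi$ is uniform and $e_j$ is
the $j$-th unit vector. We use a weak form of a bound of Kane, who proves
$\sqrt m\cdot\mathrm{polylog}(m)$ for fixed $d$.

\begin{theorem}[\cite{Kan14}]\label{thm:kane}
For every $d$ there is a constant $K_d\ge1$ such that every degree-$d$ PTF on
$\bits^m$ has average sensitivity at most $K_d\,m^{2/3}$.
\end{theorem}

\begin{lemma}\label{lem:spread}
Let $y=(y_1,\dots,y_m)$ consist of independent, finitely supported random vectors.
Let $p$ be a polynomial of degree at most $d$ in their coordinates, and let
$I=[z_1,z_2)$. Suppose that $\Pr_{y_j}[p(y)\notin I]\ge\eta$ for every $j$ and every
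fixing of the other vectors. Then $\Pr[p(y)\in I]\le 2K_d\,m^{-1/3}/\eta$.
\end{lemma}

\begin{proof}
Let $y^{(j)}$ be $y$ with $y_j$ resampled. By the hypothesis,
\begin{equation}\label{eq:leave}
  \sum_{j=1}^m\Pr\big[p(y)\in I,\ p(y^{(j)})\notin I\big]
  \ \ge\ \eta m\Pr[p(y)\in I].
\end{equation}
Take an independent copy $y'$ of $y$. For $\xi\in\bits^m$, let $y^\xi$ have $j$-th
vector $(1-\xi_j)y_j+\xi_jy'_j$. For uniform $\xi$, the pair
$(y^\xi,y^{\xi\oplus e_j})$ is distributed as $(y,y^{(j)})$. For fixed $y$ and $y'$,
the function $P(\xi)=p(y^\xi)$ is a polynomial of degree at most $d$. Leaving $I$
changes $\pos(P-z_1)$ or $\pos(P-z_2)$. By Theorem~\ref{thm:kane}, the left side
of~\eqref{eq:leave} is at most $2K_d\,m^{2/3}$.
\end{proof}

\subsection{Hash Functions and Dispersers}

The next two lemmas are routine union bounds. They are proved in
Appendix~\ref{app:random}.

\begin{lemma}\label{lem:hash}
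Let $G\ge2$ and $0<\zeta<1$. Let $u\ge\log(4eG/\zeta)$ and $D\ge6u/\zeta$ be
integers. Choose $h_1,\dots,h_D:\bits^{2u}\to\bits^u$ uniformly and independently.
With probability at least $1-2^{1-u}$, every set $P\subseteq\bits^{2u}$ with
$|P|\le G$ can be ordered so that the following holds. For each $\beta\in P$, at
most $\zeta D$ seeds $\sigma\in[D]$ satisfy $h_\sigma(\beta)=h_\sigma(\beta')$ for
some $\beta'\in P$ preceding $\beta$.
\end{lemma}

\begin{lemma}\label{lem:disperser}
Let $X$ and $U$ be nonempty finite sets, and let $f\ge1$ be an integer. For each
$x\in X$, let $\Gamma(x)\subseteq U$ consist of $\lceil\log|X|\rceil+f+1$
independent uniform samples. With probability at least $1-2^{-f}$, every
$T\subseteq U$ with $|T|\le|U|/2$ contains $\Gamma(x)$ for fewer than $|U|$
elements $x$.
\end{lemma}

\section{Construction of the Composed Test}\label{sec:test}

\subsection{Stable Encodings}

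We generate the negative and the positive example jointly.

\begin{definition}
An \emph{encoding} of dimension $n$ is a distribution over pairs $(x^0,x^1)$ of
points in $\bits^n$.
\begin{itemize}\itemsep=0ex
\item A \emph{partial list} is a decision list with only positive literals and no
default bit. It gives no output if all its literals are false. The encoding is
\emph{$\eps$-decodable} if some partial list, for each $b\in\bits$, outputs $b$ on
$x^b$ with probability at least $1-\eps$.
\item The encoding is \emph{$(d,\gamma)$-stable} if every real polynomial $p$ of
degree at most $d$ satisfies
\[
   \Pr\big[\,|p(x^1)-p(x^0)|>\gamma\,|p(x^0)|\,\big]\le\gamma .
\]
\end{itemize}
\end{definition}

Both properties become weaker as $\eps$ and $\gamma$ grow. The \emph{trivial
encoding}, $x^0=(1,0)$ and $x^1=(0,1)$, is $0$-decodable and $(0,0)$-stable. An
encoding defines a distribution of labeled examples $(x^b,b)$, where $b$ is an
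independent uniform bit.

\begin{observation}\label{obs:stable}
Let an encoding be $(d,\gamma)$-stable with $\gamma<1$. If $h$ is any Boolean
function of $\ell$ PTFs of degree $d$, then
$\Pr[h(x^b)=b]\le\frac12+\frac{\ell\gamma}2$.
\end{observation}

\begin{proof}
If $|p(x^1)-p(x^0)|\le\gamma|p(x^0)|$, then $\pos(p(x^1))=\pos(p(x^0))$. Hence
$\Pr[h(x^0)\ne h(x^1)]\le\ell\gamma$. The agreement of $h$ equals
$\frac12+\frac12\E[h(x^1)-h(x^0)]$.
\end{proof}

\subsection{The Composed Test}

Fix a race on $R$, an encoding $\cE_r$ for each $r\in R$, and an integer $Q\ge1$.
The composed encoding has a block of coordinates for each $(r,i)\in R\times[Q]$.
Block $(r,i)$ has the dimension of $\cE_r$. Let $\nu_r$ be the distribution of
$y^{b'}$, where $(y^0,y^1)\sim\cE_r$ and $b'$ is a uniform bit. All random choices
below are independent.

\proc{
\begin{enumerate}\itemsep=0ex
\item Sample $(S,Z)$ from the race.
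\item For each $r\in Z$ and each $i\in[Q]$, sample $y\sim\nu_r$. Put $y$ in block
$(r,i)$ of both $x^0$ and $x^1$.
\item For each $r\in S\setminus Z$, choose a uniform $i\in[Q]$ and sample
$(y^0,y^1)\sim\cE_r$. Put $y^0$ in block $(r,i)$ of $x^0$, and $y^1$ in block
$(r,i)$ of $x^1$. Call $(r,i)$ a \emph{signal block}.
\item Set all other blocks to zero, and output $(x^0,x^1)$.
\end{enumerate}}

\begin{theorem}[completeness]\label{thm:complete}
Suppose that each $\cE_r$ is $\eps_r$-decodable. For any ranking, the composed
encoding is $\eps$-decodable with
\[
  \eps=\Pr[\text{the ranking does not win}]
       +\sum_{r\in R}\eps_r\Pr[\text{$r$ is the winner}].
\]
\end{theorem}

\begin{theorem}[soundness]\label{thm:sound}
Let $d,B\ge1$ and $0<\gamma<1$. Put $\eta=\gamma/(10B)$ and
$Q=\lceil(14K_d)^3\eta^{-10}\rceil$. Suppose that the race has value at most
$\gamma/2$, that $|S|\le B$ always, and that every $\cE_r$ is $(d-1,\eta)$-stable.
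Then the composed encoding is $(d,\gamma)$-stable.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Go through the rules $r$ in the order of the ranking. For each, append the partial
list of $\cE_r$ applied to the blocks $(r,1),\dots,(r,Q)$. A partial list gives no
output on a zero block. If $r$ is the winner, every block examined before its signal
block is zero. On that block the list outputs $b$ with probability at least
$1-\eps_r$.
\end{proof}

\subsection{Proof of Soundness (Theorem~\ref{thm:sound})}

Fix a polynomial $p$ of degree at most $d$. Let $f_{r,i}$ be the sum of those terms
of $p$ that have degree exactly $d$ and use only variables of block $(r,i)$. For
every fixing of the other blocks, the restriction of $p$ to block $(r,i)$ has the
form
\begin{equation}\label{eq:restrict}
   f_{r,i}+g\qquad\text{with }\deg g\le d-1 .
\end{equation}
Here $f_{r,i}$ does not depend on the fixing. We measure its distance from lower
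degree by
\[
  W_{r,i}=\min\Big\{W\ge0:\ \Pr_{y\sim\nu_r}\big[|f_{r,i}(y)+g(y)|>W\big]\le\eta
  \text{ for some $g$ with $\deg g\le d-1$}\Big\}.
\]
The minimum is attained. Indeed, there are finitely many choices for the exceptional
set of points $y$, and each gives a feasible linear program that is bounded below.
Let $g_{r,i}$ attain it.

Let $W_r$ be the $\lceil\eta Q\rceil$-th largest of $W_{r,1},\dots,W_{r,Q}$. Rank
all the rules in nonincreasing order of $W_r$. This ranking wins with probability at
most $\gamma/2$. From now on, fix a pair $(S,Z)$ that it does not win.

If $S\setminus Z$ is empty, then $x^0=x^1$ and there is nothing to prove. Otherwise
the first rule of $S\cup Z$ is some $z\in Z$. Put $W=W_z$, so that $W_r\le W$ for
all $r\in S$. For each $r$, fewer than $\eta Q$ indices $i$ have $W_{r,i}>W_r$.
Hence, except with probability $B\eta$, every signal block satisfies
$W_{r,i}\le W$. Fix such a choice of signal blocks.

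\begin{claim}\label{cl:large}
With probability at least $1-\eta$, we have $3W\le\eta\,|p(x^0)|$.
\end{claim}

\begin{proof}
We may assume $W>0$. Choose $m=\lceil\eta Q\rceil$ blocks $(z,i)$ with
$W_{z,i}\ge W$, and fix all other blocks of $x^0$. The chosen blocks are independent
samples from $\nu_z$.

Let $I$ be a half-open interval of length $W$. We check the hypothesis of
Lemma~\ref{lem:spread}. Suppose that, with all blocks except $(z,i)$ fixed, $p$ lay
outside $I$ with probability less than $\eta$. Subtracting the midpoint of $I$
in~\eqref{eq:restrict} would give $W_{z,i}\le W/2$, a contradiction. So the lemma
applies to $I$.

The interval $(-3W/\eta,3W/\eta)$ is covered by at most $7/\eta$ such intervals.
It therefore contains $p(x^0)$ with probability at most
$14K_d\,m^{-1/3}\eta^{-2}$. This is at most $\eta$ by the choice of $Q$.
\end{proof}

Pass from $x^0$ to $x^1$ by changing the signal blocks one at a time. This gives
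points $x_{(0)}=x^0,x_{(1)},\dots,x_{(k)}=x^1$ with $k\le B$.

\begin{claim}\label{cl:step}
For each $j\in[k]$, with probability at least $1-3\eta$,
\[
  |p(x_{(j)})-p(x_{(j-1)})|\le3W+\eta\,|p(x_{(j-1)})| .
\]
\end{claim}

\begin{proof}
Let step $j$ change block $(r,i)$ from $y^0$ to $y^1$. Condition on all other
blocks, which are independent of $(y^0,y^1)$. By~\eqref{eq:restrict}, the
restriction of $p$ is $\rho+q$, where $\rho=f_{r,i}+g_{r,i}$ and $\deg q\le d-1$.

The distribution $\nu_r$ is the average of the distributions of $y^0$ and $y^1$.
Since $W_{r,i}\le W$, both $|\rho(y^0)|$ and $|\rho(y^1)|$ are at most $W$, except
with probability $2\eta$. By the stability of $\cE_r$, we have
$|q(y^1)-q(y^0)|\le\eta|q(y^0)|$, except with probability $\eta$. When these events
hold, $p$ changes by at most $2W+\eta\,(|p(x_{(j-1)})|+W)$.
\end{proof}

Suppose that the events of both claims hold. We show by induction that
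\[
  |p(x_{(j)})-p(x^0)|\le3j\eta\,|p(x^0)| .
\]
Since $3B\eta\le1$, the bound for $j-1$ gives $|p(x_{(j-1)})|\le2|p(x^0)|$. Step $j$
then adds at most $\eta|p(x^0)|+2\eta|p(x^0)|$, which completes the induction. In
particular, $|p(x^1)-p(x^0)|\le\gamma|p(x^0)|$. The total probability of the
excluded events is at most
\[
   \gamma/2+B\eta+\eta+3B\eta\ \le\ \gamma .
\]
This proves Theorem~\ref{thm:sound}.\qed

\section{Reduction from Label Cover}\label{sec:reduction}

\subsection{Label Cover}

We use the PCP theorem~\cite{AS98,ALMSS98} and parallel repetition~\cite{Raz98} in
a form which records that the intended labels are read from one short string.

\begin{theorem}\label{thm:lc}
There is a constant $c_0>0$ with the following property. Given a 3CNF formula
$\varphi$, one can compute $N=2^L$ with $|\varphi|\le N\le|\varphi|^{O(1)}$. For any
positive multiple $s$ of $3$, one can then construct in time $N^{O(s)}$:
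\begin{itemize}\itemsep=0ex
\item a bipartite multigraph with at most $N^s$ edges and no isolated vertices;
\item for each vertex $v$, a tuple of \emph{positions} $v[1],\dots,v[s]\in[N]$;
\item for each edge $e=(v_1,v_2)$, a set $\Pi_e\subseteq\bits^s\times\bits^s$ of
satisfying pairs of labels.
\end{itemize}
If $\varphi$ is satisfiable, there is a $w\in\bits^N$ such that the labels
$(w_{v[1]},\dots,w_{v[s]})$ satisfy every edge. Otherwise, no labeling of the
vertices by $\bits^s$ satisfies more than a $2^{-c_0s}$ fraction of the edges.
\end{theorem}

This is the clause-versus-variable game of a gap 3CNF formula with at most $N$
variables and clauses, repeated $s/3$ times. On the variable side each position is
listed three times, and only the first occurrence is checked. We assume throughout
that $N$ is sufficiently large.

\subsection{A Layered Race}

The next theorem, proved in Sections~\ref{sec:gadget} and~\ref{sec:stack}, supplies
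the races that we compose.

\begin{theorem}\label{thm:race}
There is an absolute constant $C$ with the following property. Let $\varphi$ and $L$
be as above. Let $a\ge L$ and $1\le t\le2^{a/4}$ be integers, and put $F=2^{a^3}$.
In randomized time $2^{O(ta^3+a^6)}$ one can construct, and sample from, a race on a
disjoint union $R_0\cup\dots\cup R_{t-1}$. It has $|R_j|\le2^{Ca^6}F^j$, it always
has $|S|\le2^{Ca^6}$, and it satisfies the following.
\begin{itemize}\itemsep=0ex
\item {\sc Completeness:} If $\varphi$ is satisfiable, there is a ranking that fails
to win with probability at most $2^{Cta^2}F^{-t}$. For each $j$, it has a winner in
$R_j$ with probability at most $2^{Cta^2}F^{-j}$.
\item {\sc Soundness:} If $\varphi$ is unsatisfiable, then with probability at least
$1-2^{-a}$ over the construction, the value is at most $\frac12\,2^{-a/2}$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

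We first prove the gap statement behind Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:gap}
Fix $d\ge1$ and let $c=8^{-d}$. There is a randomized quasi-polynomial time
reduction that maps a 3CNF formula $\varphi$ to a $\mathrm{poly}(n)$-time sampler
for a distribution $\cD$ on $\bits^n\times\bits$, with the following properties.
\begin{itemize}\itemsep=0ex
\item {\sc Completeness:} If $\varphi$ is satisfiable, some decision list has error
at most $\frac12\,2^{(\log n)^{1-c}}/n$ on $\cD$.
\item {\sc Soundness:} If $\varphi$ is unsatisfiable, then with probability $1-o(1)$,
every Boolean function of at most $2^{(\log n)^c}$ PTFs of degree $d$ has agreement
at most $\frac12+\frac14\,2^{-(\log n)^c}$ on $\cD$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants in this proof may depend on $d$. For $0\le i\le d$, put
\[
   a_i=L^{7^{d-i}},\qquad \gamma_i=2^{-a_i/2},
   \qquad\text{and let}\quad \Lambda=a_0=L^{7^d}.
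\]
For $i\ge1$ we have $a_i\ge L$, $a_{i-1}=a_i^7$ and $a_i^6\le\Lambda/L$.

We define encodings $\cE(i,\lambda)$ for $0\le i\le d$ and integers
$1\le\lambda\le\Lambda$. Let $\cE(0,\lambda)$ be the trivial encoding. For $i\ge1$,
take the race of Theorem~\ref{thm:race} with
\[
   a=a_i,\qquad t=\lceil\lambda/a^3\rceil\le\Lambda\le2^{a/4}.
\]
Give every rule in $R_j$ the encoding $\cE(i-1,\lambda-ja^3)$. This is defined,
because $j\le t-1$ implies $\lambda-ja^3\ge1$. Let $\cE(i,\lambda)$ be the composed
encoding, with $\eta$ and $Q$ chosen as in Theorem~\ref{thm:sound} for degree $i$,
$\gamma=\gamma_i$ and $B=2^{Ca^6}$. Then $1/\eta$ and $Q$ are at most $2^{O(a^6)}$.

We have $ta^2\le\Lambda/a+a^2\le2\Lambda/L$. Hence there is an integer
$\Delta=O(\Lambda/L)$ such that, for all $i$ and $\lambda$,
\begin{equation}\label{eq:delta}
   t\,Q\,2^{Ca^6}\le2^\Delta
   \qquad\text{and}\qquad (t+1)\,2^{Cta^2}\le2^\Delta .
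\end{equation}

\smallskip\noindent\textbf{Dimension:}
We claim that $\cE(i,\lambda)$ has dimension at most $2^{\lambda+i\Delta}$. This
holds for $i=0$. By induction and~\eqref{eq:delta}, for $i\ge1$ the dimension is at
most
\[
  \sum_{j=0}^{t-1}Q\cdot2^{Ca^6}\,2^{ja^3}\cdot2^{\lambda-ja^3+(i-1)\Delta}
  \ \le\ 2^{\lambda+i\Delta}.
\]
Pad $\cE(d,\Lambda)$ with zero coordinates to dimension $n=2^{\Lambda+d\Delta}$, and
let $\cD$ be its distribution of labeled examples. Then
$\Lambda\le\log n\le2\Lambda$, so $n$ is quasi-polynomial in $|\varphi|$. Each of
the $d\Lambda$ races is constructed and sampled in time $2^{O(\Lambda)}$. One
example uses at most $dn$ samples of races. So both the reduction and the sampler
run in time $\mathrm{poly}(n)$.

\smallskip\noindent\textbf{Completeness:}
We claim that $\cE(i,\lambda)$ is $2^{-\lambda+i\Delta}$-decodable. This holds for
$i=0$. For $i\ge1$, note that $F^{-t}\le2^{-\lambda}$. By
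Theorem~\ref{thm:complete}, induction and~\eqref{eq:delta}, the error is at most
\[
  2^{Cta^2}2^{-\lambda}
  +\sum_{j=0}^{t-1}2^{Cta^2}2^{-ja^3}\cdot2^{-\lambda+ja^3+(i-1)\Delta}
  \ \le\ 2^{-\lambda+i\Delta}.
\]
Adding any default bit to the partial list gives a decision list with error at most
$2^{2d\Delta}/n$ on $\cD$. This suffices, because
$2d\Delta=O(\Lambda^{1-7^{-d}})=o((\log n)^{1-c})$.

\smallskip\noindent\textbf{Soundness:}
With probability at least $1-d\Lambda2^{-L}=1-o(1)$, for every $i$, all races used
at level $i$ have value at most $\gamma_i/2$. We claim that then $\cE(i,\lambda)$ is
$(i,\gamma_i)$-stable. This holds for $i=0$. For $i\ge1$, we have
$\gamma_{i-1}=2^{-a^7/2}\le\eta$, since $1/\eta\le2^{O(a^6)}$. So the inner
encodings are $(i-1,\eta)$-stable, and Theorem~\ref{thm:sound} applies.

Finally, $\gamma_d=2^{-L/2}$, while $(\log n)^c=O(L^{(7/8)^d})=o(L)$.
Observation~\ref{obs:stable} gives the stated bound on the agreement.
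\end{proof}

Suppose now that an algorithm as in Theorem~\ref{thm:main} exists. Run it on $\cD$,
and reject unless it returns a hypothesis of the required form within its time
bound. Put $\delta=2^{-(\log n)^c}$. Estimate the agreement of the hypothesis within
$\delta/4$ from $n$ fresh examples, and accept if the estimate exceeds
$\frac12+\frac58\delta$. This accepts satisfiable formulas with probability at least
$2/3-o(1)$, and unsatisfiable ones with probability $o(1)$. It runs in
quasi-polynomial time, so $\NP\subseteq\BPQP$. This proves
Theorem~\ref{thm:main}.\qed

\subsection{The Hash Tree Gadget}\label{sec:gadget}

A \emph{gadget} is a race together with a finite set of \emph{inputs}, in which each
rule \emph{needs} a specified set of inputs. The \emph{cost} of a ranking is the
number of distinct inputs needed by its rules.

\begin{lemma}\label{lem:gadget}
For $a\ge L$ and $F=2^{a^3}$, one can construct and sample, in randomized time
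$2^{O(a^6)}$, a gadget with at most $2^{O(a^6)}$ rules and inputs such that:
\begin{itemize}\itemsep=0ex
\item If $\varphi$ is satisfiable, some ranking of cost at most $2^{O(a^2)}$ always
wins.
\item If $\varphi$ is unsatisfiable, then with probability at least $1-1/F$ over the
construction, every ranking of cost at most $F^2$ wins with probability at most
$10L2^{-a}$.
\end{itemize}
\end{lemma}

\subsubsection{Construction}

Put $G=F^2$ and $\theta=2^{-a}$. Take the instance of Theorem~\ref{thm:lc} for the
least multiple $s$ of $3$ with $c_0s\ge7a^3$. Choose $h_1,\dots,h_D$ as in
Lemma~\ref{lem:hash}, with $\zeta=\theta/s$ and with $u$ and $D$ as small as that
lemma allows. Thus $s,u=O(a^3)$ and $D=2^{O(a)}$. We call elements of $\bits^u$
\emph{values} and elements of $\bits^{2u}$ \emph{words}. A bit is regarded as a
value by padding it with zeros, so a label is an $s$-tuple of values.

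Consider the complete binary tree with leaves $[N]$ at level $0$ and root at level
$L$. A string $w\in\bits^N$ and seeds $\sigma=(\sigma_1,\dots,\sigma_L)\in[D]^L$
determine a hash tree as follows. Leaf $i$ has value $w_i$. The word at a node of
level $j\ge1$ is the concatenation of the values of its two children. The value of
that node is $h_{\sigma_j}$ applied to its word. Thus a word at level $j$ depends
only on $w$ and $\sigma_{<j}=(\sigma_1,\dots,\sigma_{j-1})$.

A \emph{slot} is a pair consisting of a node at some level $j\ge1$ and a sequence
$\sigma_{<j}$. There are at most $ND^L=2^{O(a^2)}$ slots. An input is a pair
consisting of a slot and a word. There are two kinds of rules.

\begin{itemize}
\item A \emph{hash rule} of level $j\in[L]$ is a tuple
$(v,\sigma_{<j},\beta_1,\dots,\beta_s)$, where $v$ is a vertex and the $\beta_i$ are
words. At level $L$ we require $\beta_1=\dots=\beta_s$. For each $i$, the rule needs
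the input with word $\beta_i$ in the slot formed by the level-$j$ ancestor of $v[i]$
and $\sigma_{<j}$.

The $i$-th entry of the rule's \emph{lower tuple} is the half of $\beta_i$ that
corresponds to the level-$(j-1)$ ancestor of $v[i]$. The rule's \emph{upper tuple}
under a seed $\sigma_j$ is $(h_{\sigma_j}(\beta_1),\dots,h_{\sigma_j}(\beta_s))$.

\item A \emph{check rule} is a triple $(e,\alpha_1,\alpha_2)$, where $e=(v_1,v_2)$
is an edge and $(\alpha_1,\alpha_2)\in\Pi_e$. It needs no inputs. We say that it
\emph{proposes} $\alpha_1$ for $v_1$ and $\alpha_2$ for $v_2$.
\end{itemize}

There are at most $2N^sLD^L2^{2us}+N^s2^{2s}=2^{O(a^6)}$ rules. For
$0\le j\le L-1$, let $p_j=\theta^{2(L-j)}/G$. The race is the following.

\proc{
\begin{enumerate}\itemsep=0ex
\item Choose a uniform edge $e$ and uniform seeds $\sigma\in[D]^L$.
\item For $0\le j\le L-1$, form a set $M_j$ by including each $s$-tuple of values
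independently with probability $p_j$.
\item Call a hash rule of level $j$ \emph{live} if its vertex is an endpoint of $e$
and its seeds are the sampled $\sigma_{<j}$. Put a live rule in $S$ if its lower
tuple is in $M_{j-1}$. Put it in $Z$ if $j<L$ and its upper tuple under $\sigma_j$
is in $M_j$.
\item Put every check rule of $e$ in $S$. Put a check rule of any edge in $Z$ if it
proposes a label in $M_0$ for an endpoint of $e$.
\end{enumerate}}

\subsubsection{Completeness}

Let $w$ be as in Theorem~\ref{thm:lc}. Call a hash rule \emph{honest} if its words
are those of the hash tree of $w$. Call a check rule honest if its labels are read
from $w$. Rank the honest hash rules of levels $L,L-1,\dots,1$ in this order,
followed by the honest check rules. This ranking needs at most one input per slot,
so its cost is at most $2^{O(a^2)}$.

The ranking meets $S$, because it contains a check rule of $e$. It remains to show
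that every honest rule in $Z$ is preceded by an honest rule in $S$. The upper tuple
of a live honest rule of level $j<L$ is the lower tuple of the live honest rule of
level $j+1$ with the same vertex. If the first of these is in $Z$, then the second
is in $S$. Likewise, the honest label of an endpoint of $e$ is the lower tuple of
its live honest rule of level $1$. If an honest check rule is in $Z$, then such a
rule of level $1$ is in $S$. Hence the ranking always wins.

\subsubsection{Soundness}

Assume the conclusion of Lemma~\ref{lem:hash}, which fails with probability at most
$2^{1-u}\le1/F$. Fix a ranking of cost at most $G$. A winner is either a check rule,
or a live hash rule of some level for one of the two endpoints of $e$. We bound the
probability of each case.

\begin{claim}\label{cl:hash}
For each level $j$ and each $i\in\{1,2\}$, the probability that the winner is a
level-$j$ hash rule for the $i$-th endpoint of $e$ is at most $5\theta$.
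\end{claim}

\begin{proof}
Condition on $e$ and $\sigma_{<j}$, and consider the subsequence of live level-$j$
rules for this endpoint.

If $j=L$, these rules need distinct inputs, so there are at most $G$ of them. The
probability that one is in $S$ is at most $Gp_{L-1}=\theta^2$.

Let $j<L$, and put $m=1/(\theta p_j)$, which is an integer. Let $P$ consist of the
first $m$ rules of the subsequence, or of all of them if there are fewer. The
probability that $P$ meets $S$ is at most $mp_{j-1}=\theta$. If the winner comes
later in the subsequence, then $|P|=m$ and $P$ avoids $Z$. So suppose that $|P|=m$.

In each slot, the ranking needs at most $G$ words. Order them as in
Lemma~\ref{lem:hash}. Call such a word \emph{leading} if no earlier word of that
slot has the same image under $h_{\sigma_j}$. Distinct leading words of one slot
have distinct images. Therefore the rules of $P$ whose $s$ words are all leading
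have distinct upper tuples.

Over the choice of $\sigma_j$, a given rule has a word that is not leading with
probability at most $s\zeta=\theta$. By Markov's inequality, $P$ has at least $m/2$
distinct upper tuples, except with probability $2\theta$. In that case $M_j$ misses
all of them with probability at most
$\exp(-p_jm/2)=\exp(-1/(2\theta))\le2\theta$. The three terms add up to $5\theta$.
\end{proof}

\begin{claim}\label{cl:check}
The probability that the winner is a check rule is at most $3\theta$.
\end{claim}

\begin{proof}
Put $m=1/(\theta p_0)=G\theta^{-2L-1}\le2^{3a^3}$. For each vertex $v$, list the
labels proposed for $v$ by check rules of the ranking, in order of first appearance.
Let $P_v$ consist of the first $m$ of these labels, or of all of them if there are
fewer. A winning check rule has the form $(e,\alpha_1,\alpha_2)$, where
$e=(v_1,v_2)$ is the sampled edge.

Suppose that $\alpha_i\notin P_{v_i}$. Then $|P_{v_i}|=m$, and each label in
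$P_{v_i}$ is proposed for $v_i$ by a rule preceding the winner. None of those rules
is in $Z$, so $M_0$ misses $P_{v_i}$. For each $i\in\{1,2\}$, this has probability
at most $\exp(-1/\theta)\le\theta$.

Otherwise $\Pi_e$ meets $P_{v_1}\times P_{v_2}$. Give each vertex $v$ an independent
uniform label from $P_v$, or any label if $P_v$ is empty. This satisfies every such
edge with probability at least $m^{-2}$. By Theorem~\ref{thm:lc}, the fraction of
such edges is at most $m^22^{-c_0s}\le2^{-a^3}\le\theta$.
\end{proof}

For $j=L$ the proof of Claim~\ref{cl:hash} gives the bound $\theta^2$. So the
ranking wins with probability at most
$10(L-1)\theta+2\theta^2+3\theta\le10L\theta$. This proves
Lemma~\ref{lem:gadget}.\qed

\subsection{Stacking the Gadgets (Proof of Theorem~\ref{thm:race})}\label{sec:stack}

For $0\le j\le t$, let $U_j$ be a set of $F^j$ \emph{sites}. Each site in
$U_0,\dots,U_{t-1}$ carries its own copy of one gadget from Lemma~\ref{lem:gadget}.
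The sites in $U_t$ carry nothing. For $j<t$, let $R_j$ be the set of all rules, and
$X_j$ the set of all inputs, at the sites of $U_j$.

For each $j<t$, apply Lemma~\ref{lem:disperser} with $f=a^3$ to give each input
$x\in X_j$ a set of sites $\Gamma(x)\subseteq U_{j+1}$. These sets have size
$O(ta^3+a^6)\le2^{O(a)}$. A rule \emph{reads} a site if that site lies in
$\Gamma(x)$ for some input $x$ that the rule needs.

\proc{
\begin{enumerate}\itemsep=0ex
\item For each $0\le j\le t$, make $a$ independent uniform draws from $U_j$.
\item For each draw from $U_j$ with $j<t$, independently sample the gadget at that
site. Add its signal to $S$ and its noise to $Z$.
\item For each draw from $U_j$ with $j\ge1$, add to $Z$ every rule of $R_{j-1}$ that
reads the drawn site.
\end{enumerate}}

The signal $S$ is the union of $ta$ gadget signals. The bounds on $|S|$, on $|R_j|$
and on the running time now follow from Lemma~\ref{lem:gadget}.

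\paragraph{Completeness:}
Fix the ranking of the gadget given by Lemma~\ref{lem:gadget}, and call its rules
honest. Declare the one site of $U_0$ \emph{active}. Declare a site of $U_{j+1}$
active if it is read by an honest rule at an active site of $U_j$. Then $U_j$ has at
most $\kappa^j$ active sites, for some $\kappa=2^{O(a^2)}$. The probability that an
active site of $U_j$ is drawn is at most
\begin{equation}\label{eq:active}
   a\,\kappa^jF^{-j}\ \le\ 2^{Cta^2}F^{-j}.
\end{equation}

Concatenate the honest rankings of the active sites of $U_{t-1},U_{t-2},\dots,U_0$,
in this order. The result meets $S$, because the site of $U_0$ is always drawn. Let
$r\in R_j$ be its first element in $S\cup Z$, and suppose that $r\in Z$.

The rule $r$ was not added to $Z$ in Step~2, because the honest ranking wins every
sample of its gadget. So $r$ reads a drawn site of $U_{j+1}$, and that site is
active. If $j+1<t$, the sample at that site puts an honest rule in $S$. This rule
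precedes $r$, which is impossible. Hence the ranking wins unless an active site of
$U_t$ is drawn. Moreover, it has a winner in $R_j$ only if an active site of $U_j$
is drawn. Both completeness bounds follow from~\eqref{eq:active}.

\paragraph{Soundness:}
Assume that the gadget is sound and that all $t$ applications of
Lemma~\ref{lem:disperser} succeed. This fails with probability at most
$(t+1)/F\le2^{-a}$. Fix a ranking and a layer $j<t$. Among the prefixes of its
subsequence in $R_j$, let $P$ be the longest one whose rules together read at most
half of $U_{j+1}$.

Suppose that the winner is in $R_j\setminus P$. Then $P$ and the next rule of the
subsequence all avoid $Z$. These rules read a fixed set containing more than half of
$U_{j+1}$, and no site in that set was drawn. This has probability at most $2^{-a}$.

Suppose instead that the winner is in $P$. It belongs to the signal of one of the
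$a$ draws from $U_j$. By Observation~\ref{obs:restrict}, the part of $P$ at the
drawn site wins that sample of the gadget. By Lemma~\ref{lem:disperser}, the rules
of $P$ need fewer than $|U_{j+1}|=F^{j+1}$ inputs in total. Hence the part of $P$ at
a site has cost above $F^2$ for at most a $1/F$ fraction of the sites of $U_j$. By
Lemma~\ref{lem:gadget}, each draw is therefore won with probability at most
$1/F+10L2^{-a}$.

Summing over the draws and the layers, and using $L\le a$ and $t\le2^{a/4}$, the
value is at most
\[
  t\big(2^{-a}+a/F+10aL2^{-a}\big)\ \le\ 12a^2\,2^{-3a/4}\ \le\ \tfrac12\,2^{-a/2}.
\]
This proves Theorem~\ref{thm:race}.\qed

\appendix
\section*{\Large\bf Appendix}

\section{Proofs of Lemmas~\ref{lem:hash} and~\ref{lem:disperser}}\label{app:random}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
It suffices that every nonempty $P$ with $|P|\le G$ has an element that collides
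with another element of $P$ under at most $\zeta D$ seeds. We can then place that
element last and order the remaining ones recursively.

Suppose that a set $P$ of size $m$ has no such element. Then more than $\zeta Dm$
pairs $(\beta,\sigma)$ take part in collisions. Reveal the $Dm$ values
$h_\sigma(\beta)$ in a fixed order. At least $k=\lceil\zeta Dm/2\rceil$ of them must
repeat an earlier value of the same function. Given the past, each value does so
with probability at most $G2^{-u}$. The probability of this event is thus at most
\[
  \binom{Dm}{k}\big(G2^{-u}\big)^k
  \le\Big(\frac{2eG}{\zeta2^u}\Big)^k\le2^{-k}\le2^{-3um}.
\]
There are at most $2^{2um}$ sets of size $m$, and
$\sum_{m\ge1}2^{-um}\le2^{1-u}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disperser}]
Let $k=\lceil\log|X|\rceil+f+1$. Fix $T$ with $|T|\le|U|/2$, and fix $|U|$ distinct
elements of $X$. All their sets lie in $T$ with probability at most $2^{-k|U|}$.
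There are at most $(2|X|)^{|U|}$ such choices. So the failure probability is at most
$(2|X|2^{-k})^{|U|}\le2^{-f}$.
\end{proof}

\section{Optimality of the Exponent}\label{app:upper}

The following argument is standard; compare~\cite{KL93}.

\begin{proposition}\label{prop:upper}
For all constants $A,\alpha>0$ there is a polynomial-time algorithm with the
following guarantee. Given examples on which some decision list has error at most
$A\log n/n$, it outputs with probability at least $2/3$ a decision list of error at
most $\alpha$, for all sufficiently large $n$.
\end{proposition}

\begin{proof}
Let $\eps\le A\log n/n\le\alpha/4$ be the error of the target list on the example
distribution $\cD$. Let $\cD'$ be $\cD$ conditioned on the target being correct.
Decision lists are halfspaces, so their VC dimension is at most $n+1$.
By~\cite{BEHW89}, there is an $m=O(n)$ such that, with probability at least $1/2$,
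every decision list consistent with $m$ examples from $\cD'$ has error at most
$\alpha/4$ on $\cD'$. Such a list has error at most $\alpha/2$ on $\cD$.

A sample of $m$ examples from $\cD$ agrees entirely with the target with probability
$(1-\eps)^m\ge n^{-O(1)}$. Conditioned on this event it is a sample from $\cD'$, and
Rivest's algorithm~\cite{Riv87} finds a consistent list. Repeat the experiment
$n^{O(1)}$ times, and output the list that does best on $O(\log n)$ fresh examples.
By Hoeffding's inequality, its error is at most $\alpha$ with probability at least
$2/3$.
\end{proof}

\end{document}
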